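# Keller's theorem on a complete geodesic space with curvature bounded above

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X$ be a separable complete CAT(1) space of diameter less than $\pi/2$, and suppose that $\Delta$-convergence of nets in $X$ is induced by a topology. We prove that $X$ with this topology is an absolute retract, although it need not be locally convex. If $X$ is also infinite-dimensional and its geodesics do not branch, then it is homeomorphic to the Hilbert cube. Without these last two assumptions, its product with an interval is a Hilbert cube if and only if all spaces of directions of $X$ are acyclic. We give an application to equilibrium problems with moving constraints.

2020 *Mathematics Subject Classification.* 53C23, 57N20, 54C55, 90C33.

Key words and phrases. *CAT(1) space, $\Delta$-convergence, Hilbert cube, absolute retract, equilibrium problem.*

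## 1. INTRODUCTION

Let $C$ be a nonempty bounded closed convex subset of a separable Hilbert space, with the weak topology. By Dugundji's theorem [9], $C$ is an absolute retract. By Keller's theorem [16], if $C$ is infinite-dimensional, then it is homeomorphic to the Hilbert cube
$$Q=[0,1]^{\mathbb N}.$$
These facts make topological methods available for variational problems on $C$.

In a geodesic space with curvature bounded above, weak convergence is replaced by $\Delta$-convergence; see [3, 11]. Kimura [17] constructed resolvents of equilibrium problems on CAT(1) spaces by combining the compactness of $\Delta$-convergence with a KKM lemma. He assumed that closed convex hulls of finite sets have the fixed point property. In Hadamard spaces the KKM lemma does not need this assumption [20], and Schauder's theorem is known for mappings with relatively compact range [2]. However, Goodwin [14] recently showed that the closed convex hull of a finite set can be noncompact; see also [21]. Thus even such hulls may be compact only for $\Delta$-convergence, and we are led to ask which compact spaces arise in this way.

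For the question to make sense, $\Delta$-convergence of nets must come from a topology. Lytchak and Petrunin [23] proved that, on a bounded Hadamard space, this happens exactly when the weak topology is Hausdorff, and that it can fail. Even when it holds, the linear proofs do not apply. The topology need not be locally convex, and convex combinations need not be continuous for it.

In this paper, $X$ is a separable complete CAT(1) space with $\operatorname{diam}X<\pi/2$. After rescaling, this includes every bounded separable Hadamard space. Assuming that $\Delta$-convergence of nets comes from a topology, we prove the following for the resulting compact space $X_\Delta$.

- $X_\Delta$ is an absolute retract (Theorem 3.3).
- If $X$ is infinite-dimensional and its geodesics do not branch, then $X_\Delta$ is homeomorphic to $Q$ (Theorem 4.4). Equivalently, some bijection from $X$ onto the closed unit ball of $\ell^2$ identifies $\Delta$-convergence with weak convergence.
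- With branching allowed, $X_\Delta\times[0,1]$ is homeomorphic to $Q$ if and only if every space of directions is acyclic (Theorem 4.6). The interval cannot be omitted here.

The last two results apply in particular to compact $X$ with its metric topology. In that case they are infinite-dimensional companions of the manifold recognition theorems of Lytchak and Nagano [22]. We recognize $Q$ by the homological form of Toruńczyk's theorem [26] due to Daverman and Walsh [8] and Banakh and Repovš [4].

## 2. PRELIMINARIES

Unless stated otherwise, $(X,d)$ is a nonempty separable complete CAT(1) space with $\operatorname{diam}X\le D$, where $0<D<\pi/2$. Geodesics $[x,y]$ are unique, balls are convex, and $X$ is contractible [5]. We write $tx\oplus(1-t)y$ for the point of $[x,y]$ at distance $td(x,y)$ from $y$.

We say that geodesics *do not branch* if, whenever $[o,y]$ and $[o,y']$ share a point other than $o$, one of them contains the other. We call $X$ *infinite-dimensional* if the covering dimensions of its compact subsets have no finite bound; see [18] for equivalent conditions.

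Put $a(t)=\sin(tD)/\sin D$. On a ball of radius $D$ in $\mathbb S^2$, radial contraction by the factor $t$ is $a(t)$-Lipschitz. Applying the CAT(1) inequality twice, we get
$$d(tx\oplus(1-t)y,\ tx'\oplus(1-t)y')\le a(t)d(x,x')+a(1-t)d(y,y').$$
Thus convex combination is Lipschitz in $(t,x,y)$. Since $a(t)\cos D+a(1-t)=\cos(tD)\le1$, we also have
$$d(x,x')\le\varepsilon\cos D,\ \ d(y,y')\le\varepsilon\ \Longrightarrow\ d(tx\oplus(1-t)y,\ tx'\oplus(1-t)y')\le\varepsilon. \tag{2.1}$$

For $a_1,\dots,a_n\in X$ and a probability vector $\mu$, define inductively
$$\bigoplus_{i=1}^n\mu_ia_i=\mu_1a_1\oplus(1-\mu_1)\bigoplus_{i=2}^n\frac{\mu_i}{1-\mu_1}a_i,$$
with value $a_1$ if $\mu_1=1$. This point is continuous in $\mu$ and satisfies Jensen's inequality for convex functions. It belongs to every convex set containing the $a_i$ with $\mu_i>0$.

A subset of $X$ is of *finite type* if it lies in a Lipschitz image of a finite-dimensional cube. Such a set has finite Hausdorff dimension, hence finite covering dimension. The union of the geodesics from a fixed point to a set of finite type is again of finite type. In particular, so is the set of all $\bigoplus_i\mu_ia_i$ for fixed $a_1,\dots,a_n$. A continuous mapping is of finite type if its image is.

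Every continuous mapping $f$ of a compact metric space into $X$ is a uniform limit of mappings of finite type. Indeed, take a finite partition of unity $\{\mu_i\}$ with small supports and points $u_i\in\operatorname{supp}\mu_i$. Since balls are convex, $u\mapsto\bigoplus_i\mu_i(u)f(u_i)$ is close to $f$.

A net $\{y_\alpha\}$ is $\Delta$-convergent to $x$, written $y_\alpha\rightharpoonup x$, if $x$ is the asymptotic center of each of its subnets. Equivalently,
$$\liminf_\alpha\,\bigl(d(y_\alpha,z)-d(y_\alpha,x)\bigr)\ge0\quad\text{for every }z\in X. \tag{2.2}$$
Limits are unique, every net has a $\Delta$-convergent subnet, and closed convex sets contain the $\Delta$-limits of their nets; see [11] and [17, Section 3]. Put
$$\rho_z(y)=-\log\cos d(z,y).$$

**Lemma 2.1.** *Suppose that $y_\alpha\rightharpoonup x$. Then the following hold:*

- (i) *if $d(w_\alpha,y_\alpha)\to0$, or if $w_\alpha\in[x,y_\alpha]$ for every $\alpha$, then $w_\alpha\rightharpoonup x$;*
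- (ii) *$\liminf_\alpha(\rho_z(y_\alpha)-\rho_x(y_\alpha))\ge\rho_z(x)$ for every $z\in X$.*

*Proof.* For $w\in[x,y]$ we have $d(w,z)-d(w,x)\ge d(y,z)-d(y,x)$. Thus both parts of (i) follow from (2.2).

For (ii), we may assume $l=d(x,z)>0$ and pass to a subnet with $d(y_\alpha,x)\to b$ and $d(y_\alpha,z)\to c$. For $z_t=tz\oplus(1-t)x$, spherical comparison gives
$$\cos d(z_t,y_\alpha)\sin l\ge\cos d(z,y_\alpha)\sin(tl)+\cos d(x,y_\alpha)\sin((1-t)l).$$
By (2.2) applied to $z_t$, it follows that
$$\cos b\,\bigl(\sin l-\sin((1-t)l)\bigr)\ge\cos c\,\sin(tl).$$
Dividing by $t$ and letting $t\downarrow0$, we get $\cos b\cos l\ge\cos c$, which proves (ii). $\square$

We call $X$ *$\Delta$-topological* if some topology has precisely $\Delta$-convergence as its convergence of nets. We denote the resulting space by $X_\Delta$; the symbol $X$ always refers to the metric topology. The space $X_\Delta$ is compact Hausdorff and is a continuous image of a separable metric space, so it is metrizable. We fix a metric $\delta$ for it. By Lemma 2.1(i) and compactness, the identity $(X,d)\to(X,\delta)$ is uniformly continuous.

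Uniqueness of limits gives a useful test: if convergence in some compact topology implies $\Delta$-convergence, then the two convergences agree. Hence compact spaces are $\Delta$-topological. So are closed convex subsets of $\Delta$-topological spaces, with the induced topology.

We use singular homology with integer coefficients; acyclic spaces are nonempty. We write AR and ANR for absolute retract and absolute neighborhood retract, and $\Sigma_x$ for the space of directions at $x$.

**Theorem 2.2** (see Kramer [19]). *Every CAT(1) space is an ANR, and a small punctured ball about a point $x$ is homotopy equivalent to $\Sigma_x$.*

By radial contraction, $X\setminus\{x\}$ is also homotopy equivalent to $\Sigma_x$. Thus $\Sigma_x$ is acyclic exactly when $H_*(X,X\setminus\{x\})=0$.

**Theorem 2.3** (Hanner [15]). *A compact metric space is an ANR if, for every $\varepsilon>0$, its identity is $\varepsilon$-homotopic to a mapping which factors through a separable ANR.*

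A metric space has the *disjoint disks property* if any two continuous mappings of $[0,1]^2$ into it can be uniformly approximated by mappings with disjoint images. Since a compact contractible $Q$-manifold is homeomorphic to $Q$ [6], the characterization in [4], which builds on [8, 26], gives the following.

**Theorem 2.4** (Banakh–Repovš [4]). *A compact metrizable AR $Y$ is homeomorphic to $Q$ if it satisfies these conditions:*

- (Q1) *$H_*(Y,Y\setminus\{y\})=0$ for every $y\in Y$;*
- (Q2) *every continuous mapping of a compact polyhedron into $Y$ is a uniform limit of mappings with finite-dimensional images;*
- (Q3) *$Y$ has the disjoint disks property.*

## 3. DUGUNDJI'S THEOREM FOR $\Delta$-CONVERGENCE

We first show that local convexity is not available.

**Example 3.1.** Let $T$ be a tripod with center $0$ and unit legs $[0,e_i]$, $i=1,2,3$. Put $Y=T\times[0,1]$, and let $P$ be the metric projection onto the geodesic $L=\{(se_1,s)\mid 0\le s\le1\}$. Gluing countably many copies of $Y$ along $L$ gives a bounded Hadamard space $X$. Write $y^n$ for the $n$th copy of $y\in Y$.

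If $y_\alpha\to y$ and $n_\alpha\to\infty$, then $y_\alpha^{n_\alpha}\rightharpoonup Py$ by (2.2). Send $y^n$ to the sequence with $n$th term $y$ and all other terms $Py$. This identifies $X$ with a compact subset of $Y^{\mathbb N}$ whose convergence implies $\Delta$-convergence. Hence $X$ is $\Delta$-topological. Both $(e_2,1)^n$ and $(e_3,1)^n$ are $\Delta$-convergent to $(0,0)$, but their midpoints $(0,1)^n$ are $\Delta$-convergent to $(e_1/2,1/2)$.

We therefore take convex combinations only within thin layers of the function $\rho_o$, where the two topologies nearly agree. The layers play the role of the derived sets of Szlenk [25].

**Lemma 3.2.** *Let $X$ be $\Delta$-topological and $\varepsilon>0$. There exist $\lambda>0$ and continuous mappings*
$$S:X_\Delta\to X,\qquad H:X_\Delta\times X\times[0,1]\to X$$
*such that $H(y,w,0)=w$, $H(y,w,1)=Sy$, and*
$$\delta(w,y)<\lambda\ \Longrightarrow\ \delta(H(y,w,t),y)<\varepsilon\quad\text{for all }t\in[0,1].$$
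*In particular, $\delta(Sy,y)<\varepsilon$ for every $y$.*

*Proof.* We divide the proof into three steps.

Step 1. Construct the layers.

Choose $\gamma\in\,]0,1[$ such that $d(u,v)\le\gamma$ implies $\delta(u,v)<\varepsilon/2$, and choose $\eta$ with
$$0<\eta<-\log\cos(\gamma\cos D).$$
Fix $o\in X$. Put $K_0=\emptyset$ and $K_j=\{y\mid\rho_o(y)\le j\eta\}$ for $j\ge1$. These sets are compact in $X_\Delta$, and $K_m=X$ for some $m$.

Starting with $\delta_1=\varepsilon/2$, we construct numbers $\delta_{j+1}\in\,]0,\delta_j]$ and open sets $G_j\subset X_\Delta$ with $K_j\subset G_1\cup\dots\cup G_j$. Suppose that $\delta_j$ and $G_1,\dots,G_{j-1}$ are given. On the compact set
$$A_j=K_j\setminus(G_1\cup\dots\cup G_{j-1})$$
we have $\rho_o\ge(j-1)\eta$. Each $x\in A_j$ has an open neighborhood $V_x$ in $X_\Delta$ such that

- (a) $\delta(w,x)<\delta_j/2$ whenever $v\in V_x$ and $w\in[x,v]$;
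- (b) $d(v,x)\le\gamma\cos D$ whenever $v\in V_x\cap K_j$.

Indeed, (a) follows from Lemma 2.1(i). If $v_\alpha\in K_j$ and $v_\alpha\rightharpoonup x$, then Lemma 2.1(ii) gives $\limsup_\alpha\rho_x(v_\alpha)\le j\eta-\rho_o(x)\le\eta$, which yields (b).

By compactness, there is $r\in\,]0,\delta_j]$ such that every open $\delta$-ball $B_\delta(a,3r)$ with $a\in A_j$ lies in some $V_x$. Choose $a_1,\dots,a_n\in A_j$ with
$$A_j\subset G_j:=\bigcup_iB_\delta(a_i,r/2),$$
and put $\delta_{j+1}=r$. Let $\psi_j:X_\Delta\to[0,1]$ be continuous, equal to $1$ on $G_j$, and supported in $\bigcup_iB_\delta(a_i,r)$. On the latter union define
$$p_j(y)=\bigoplus_i\mu_i(y)a_i,$$
where the weights $\mu_i(y)$ are proportional to $\max\{0,r-\delta(y,a_i)\}$. Then $p_j$ is continuous from $\delta$ to $d$. If $A_j=\emptyset$, put $G_j=\emptyset$, $\psi_j=0$ and $\delta_{j+1}=\delta_j$.

Suppose that $\psi_j(y)>0$. Choose $i$ with $\delta(y,a_i)<r$, and then $x_j\in A_j$ with $B_\delta(a_i,3r)\subset V_{x_j}$. The set $V_{x_j}$ contains $B_\delta(y,r)$, and thus every $a_k$ with $\mu_k(y)>0$. By (b) and the convexity of balls,
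$$d(p_j(y),x_j)\le\gamma\cos D. \tag{3.1}$$
By (a), applied both to $y$ and to $v$,
$$\delta(v,y)<\delta_{j+1},\ \ w\in[x_j,v]\ \Longrightarrow\ \delta(w,y)<\delta_j. \tag{3.2}$$

Step 2. Define $H$ and $S$.

Given $(y,w,t)$, put $t_j=t\psi_j(y)$, $w_{m+1}=w$, and
$$w_j=t_jp_j(y)\oplus(1-t_j)w_{j+1}\qquad(j=m,\dots,1).$$
This means $w_j=w_{j+1}$ when $\psi_j(y)=0$. The mapping $H(y,w,t)=w_1$ has the stated continuity, and $H(y,w,0)=w$. Every $y$ belongs to some $G_j$. For this $j$ and $t=1$, we have $w_j=p_j(y)$. Hence $H(y,w,1)$ is independent of $w$ and defines $Sy$.

Step 3. Estimate the displacement.

Put $\lambda=\delta_{m+1}$ and suppose that $\delta(w,y)<\lambda$. Repeat the recursion with $x_j$ in place of $p_j(y)$:
$$w^*_{m+1}=w,\qquad w_j^*=t_jx_j\oplus(1-t_j)w_{j+1}^*.$$
By downward induction, (3.2) gives $\delta(w_j^*,y)<\delta_j$. Likewise, (2.1) and (3.1) give $d(w_j,w_j^*)\le\gamma$, however many layers there are. Therefore
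$$\delta(w_1,y)\le\delta(w_1,w_1^*)+\delta(w_1^*,y)<\varepsilon.\qquad\square$$

**Theorem 3.3.** *Let $X$ be a separable complete $\Delta$-topological CAT(1) space with $\operatorname{diam}X<\pi/2$. Then the following hold:*

- (i) *$X_\Delta$ is a compact metrizable AR;*
- (ii) *for every open set $U\subset X_\Delta$, the identity $(U,d)\to(U,\delta)$ induces an isomorphism in homology;*
- (iii) *every continuous mapping of a compact metric space into $X_\Delta$ is a $\delta$-uniform limit of mappings into $X$ of finite type.*

*Proof.* Apply Lemma 3.2 successively with numbers $\varepsilon_n\downarrow0$, obtaining $S_n,H_n,\lambda_n$, and choose $\varepsilon_{n+1}\le\lambda_n$. Then
$$(y,t)\mapsto H_n(y,S_{n+1}y,t)$$
is a homotopy from $S_{n+1}$ to $S_n$ which stays within $\varepsilon_n$ of the identity for $\delta$. Concatenate these homotopies on the intervals $[1/(n+1),1/n]$ and use the identity at time $0$. We obtain a continuous homotopy on $X_\Delta$. Its restriction to $[0,1/n]$ joins the identity to $S_n$ within distance $\varepsilon_n$.

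Since $S_n$ factors through the ANR $X$, Theorem 2.3 shows that $X_\Delta$ is an ANR. Since $X$ is contractible, $S_n$ is null-homotopic. Thus $X_\Delta$ is contractible, and (i) follows.

For (ii), let $z$ be a cycle in $(U,\delta)$. Its support is compact. For large $n$, the homotopy above shows that $z$ is homologous in $(U,\delta)$ to $S_nz$, which is a cycle in $(U,d)$. This proves surjectivity. Next, suppose that a cycle $z$ in $(U,d)$ bounds a chain $c$ in $(U,\delta)$. For large $n$, the cycle $S_nz$ bounds $S_nc$ in $(U,d)$, and the homotopy $H_n(y,y,t)$ shows that $z$ is homologous to $S_nz$ there. This proves injectivity.

For (iii), compose with $S_n$, approximate by a mapping of finite type, and use the uniform continuity of $(X,d)\to(X,\delta)$. $\square$

In particular, if $X$ is $\Delta$-topological, then
$$H_*(X_\Delta,X_\Delta\setminus\{x\})\cong H_*(X,X\setminus\{x\})\quad\text{for every }x\in X. \tag{3.3}$$

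## 4. KELLER'S THEOREM ON CAT(1) SPACES

A closed subset $A$ of a space $Y$ is a *homological Z-set* if $H_*(U,U\setminus A)=0$ for every open $U\subset Y$. By excision, a singleton $\{y\}$ has this property exactly when $H_*(Y,Y\setminus\{y\})=0$. The first lemma is a fibered version of a standard argument; compare [8].

**Lemma 4.1.** *Let $\varphi:Y\to Z$ be a continuous mapping between separable metric spaces, and let $F\subset Z$ be closed and finite-dimensional. If $\varphi^{-1}(z)$ is a homological Z-set for every $z\in F$, then so is $\varphi^{-1}(F)$.*

*Proof.* We use induction on $\dim F$, starting with the empty set. Let $U\subset Y$ be open, and let $\alpha\in H_k(U,U\setminus\varphi^{-1}(F))$ be represented by a chain $c$. For closed $E\subset F$, denote by $\alpha_E$ its image in $H_k(U,U\setminus\varphi^{-1}(E))$.

For $z\in F$ we have $\alpha_{\{z\}}=0$, so $c$ is homologous in $U$ to a chain whose compact support misses $\varphi^{-1}(z)$. Hence $z$ has an open neighborhood $W$ in $F$ with $\alpha_{\overline W}=0$ and $\dim\partial W<\dim F$. Cover the compact set $F\cap\varphi(\operatorname{supp}c)$ by such sets $W_1,\dots,W_s$, and put
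$$E_i=F\setminus(W_1\cup\dots\cup W_i).$$
Then $\alpha_{E_s}=0$. The set $E_{i-1}$ is the union of $E_i$ and $E_{i-1}\cap\overline{W_i}$. The intersection of these two sets lies in $\partial W_i$, so its preimage is a homological Z-set by induction. The relative Mayer–Vietoris sequence now shows that $\alpha_{E_i}=0$ implies $\alpha_{E_{i-1}}=0$. Thus $\alpha=\alpha_{E_0}=0$. $\square$

**Lemma 4.2.** *Let $A$ be a homological Z-set in an open set $Y\subset X$, and let $\Gamma$ be the 1-skeleton of a triangulation of $[0,1]^2$. Every continuous $f:[0,1]^2\to Y$ is a uniform limit of mappings $g$ of finite type with $g(\Gamma)\cap A=\emptyset$.*

*Proof.* For each open ball $B\subset Y$, the groups $H_0(B,B\setminus A)$ and $H_1(B,B\setminus A)$ vanish. Hence $B\setminus A$ is nonempty and path connected. Subdivide $\Gamma$, move the images of its vertices off $A$, and join them within small balls. This gives $f':\Gamma\to Y\setminus A$ as close to $f|_\Gamma$ as we wish.

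Let $r$ retract a thin neighborhood of $\Gamma$ onto $\Gamma$. Let $\chi$ be a cutoff function supported there and equal to $1$ on $\Gamma$. Then
$$u\mapsto\chi(u)f'(r(u))\oplus(1-\chi(u))f(u)$$
extends $f'$ and is close to $f$. Any sufficiently close approximation of finite type has the required property. $\square$

The next lemma uses the familiar fact that nonzero local homology forces geodesics to extend; compare [5, II.5.12].

**Lemma 4.3.** *If $X$ is infinite-dimensional and its geodesics do not branch, then $H_*(X,X\setminus\{o\})=0$ for every $o\in X$.*

*Proof.* Suppose that this fails at $o$. Then some mapping of a compact polyhedron into $X\setminus\{o\}$ is not null-homotopic there. Close mappings are homotopic along short geodesics, so we may assume that its image $L$ is of finite type. Put $s=d(o,L)>0$. The set $C=\bigcup_{y\in L}[o,y]$ is compact and finite-dimensional.

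For every $p\ne o$, the geodesic contraction of $L$ to $p$ must pass through $o$. Thus $o\in[p,y]$ for some $y\in L$. Let $q(p)$ be the point of $[o,y]$ at distance $s$ from $o$. Since geodesics from $p$ do not branch, $q(p)$ does not depend on $y$.

The mapping $q:X\setminus\{o\}\to C$ has a closed graph because $L$ is compact. Hence it is continuous. Since geodesics from $q(p)$ do not branch, the mapping
$$p\mapsto(q(p),d(o,p))\in C\times\mathbb R$$
is injective. Every compact subset of $X\setminus\{o\}$ therefore has dimension at most $\dim C+1$. By the countable sum theorem, the same bound holds for every compact subset of $X$, a contradiction. $\square$

We now prove the main result. We adapt Daverman's argument for the disjoint disks property of a product with a line [7], with the distance from a point in place of the line coordinate.

**Theorem 4.4.** *Let $X$ be a separable complete $\Delta$-topological CAT(1) space with $\operatorname{diam}X<\pi/2$. If $X$ is infinite-dimensional and its geodesics do not branch, then $X_\Delta$ is homeomorphic to $Q$.*

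*Proof.* By Theorem 3.3, Lemma 4.3 and (3.3), the space $X_\Delta$ is an AR satisfying (Q1) and (Q2). For (Q3), it suffices by Theorem 3.3(iii) to separate two mappings $f_1,f_2:[0,1]^2\to X$ of finite type by perturbations which are small for $d$.

Step 1. Introduce polar coordinates.

Since $X$ is infinite-dimensional, there is a point $o$ outside both images. Put $h=d(o,\cdot)$ and choose $s>0$ with $h>2s$ on these images. For $y$ in the open set $Y=\{h>s\}$, let $\pi(y)$ be the point of $[o,y]$ at distance $s$ from $o$. The mapping $\pi$ is continuous.

Since geodesics do not branch, $h$ embeds each fiber of $\pi$ isometrically into $\mathbb R$. By Lemma 4.3 and Lemma 4.1 applied to the identity, each fiber is a homological Z-set in $Y$. If $K\subset Y$ is compact and of finite type, then so is $\pi(K)$. A second application of Lemma 4.1 shows that $\pi^{-1}(\pi(K))$ is a homological Z-set in $Y$.

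Step 2. Separate the projections near a 1-skeleton.

Let $0<\varepsilon<s$. Triangulate $[0,1]^2$ so that $\operatorname{diam}f_i(\sigma)<\varepsilon$ for every triangle $\sigma$, and let $\Gamma$ be the 1-skeleton. By Lemma 4.2, after an arbitrarily small perturbation of $f_1$ of finite type,
$$\pi f_1(\Gamma)\cap\pi f_2([0,1]^2)=\emptyset.$$
Next perturb $f_2$ so slightly that this remains true and, in addition,
$$\pi f_2(\Gamma)\cap\pi f_1([0,1]^2)=\emptyset.$$
We may keep the strict bounds on $h$ and on the diameters. By compactness, $\Gamma$ has an open neighborhood $N$ such that
$$\pi f_1(u)\ne\pi f_2(v)\quad\text{whenever }u\in N\text{ or }v\in N. \tag{4.1}$$

Step 3. Move the remaining parts to different spheres.

Take a continuous $\chi:[0,1]^2\to[0,1]$ equal to $0$ on $\Gamma$ and to $1$ outside $N$. For $i=1,2$ and all triangles $\sigma$, choose pairwise distinct numbers
$$r_{i,\sigma}\in\ \Bigl]\min_\sigma hf_i-\varepsilon,\ \min_\sigma hf_i\Bigr[.$$
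They all exceed $s$. For $u\in\sigma$, let $g_i(u)$ be the point of $[o,f_i(u)]$ with
$$hg_i(u)=(1-\chi(u))\,hf_i(u)+\chi(u)\,r_{i,\sigma}. \tag{4.2}$$
Then $g_i$ is continuous, $\pi g_i=\pi f_i$, and $d(g_i(u),f_i(u))<2\varepsilon$.

If $g_1(u)=g_2(v)$, then $u,v\notin N$ by (4.1). Now (4.2) gives $r_{1,\sigma}=r_{2,\sigma'}$ for some $\sigma,\sigma'$, a contradiction. Hence (Q3) holds, and Theorem 2.4 applies. $\square$

**Corollary 4.5.** *Let $M$ be a connected locally compact metric space with curvature bounded above, whose geodesics locally do not branch. Then either the dimensions of the compact subsets of $M$ are bounded, or $M$ is locally homeomorphic to open subsets of $Q$.*

*Proof.* Small closed balls are compact and convex. After rescaling, they are CAT(1) spaces of diameter less than $\pi/2$. Geodesic contraction embeds such a ball into every neighborhood of each of its points. Thus two such balls with overlapping interiors have the same dimension, and by connectedness they all do. If this dimension is finite, the sum theorem gives the first alternative. Otherwise, each ball is homeomorphic to $Q$ by Theorem 4.4. $\square$

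When geodesics branch, infinite dimension is not enough: consider two compact convex Hilbert cubes glued at a point. In general we have the following criterion. For compact $X$, the equivalence can be deduced quickly from [4].

**Theorem 4.6.** *Let $X$ be a separable complete $\Delta$-topological CAT(1) space with $\operatorname{diam}X<\pi/2$. Then the following are equivalent:*

- (i) *$X_\Delta\times[0,1]$ is homeomorphic to $Q$;*
- (ii) *$\Sigma_x$ is acyclic for every $x\in X$.*

*In this case, $\Sigma_x$ is contractible for all but countably many $x$.*

*Proof.* Points of $Q$ have zero local homology. By the Künneth formula and (3.3), the local homology of $X_\Delta\times[0,1]$ at $(x,1/2)$ is that of $X$ at $x$, shifted by one degree. Hence (i) implies (ii).

Assume (ii). The AR $X_\Delta\times[0,1]$ satisfies (Q1) by the Künneth formula and (Q2) by Theorem 3.3(iii). For (Q3), let $\pi$ and $h$ now denote the two coordinate projections. It suffices to separate mappings $f_1,f_2$ into $X\times[0,1]$ for which $\pi f_i$ is of finite type. By Lemma 4.1, compact sets of finite type are homological Z-sets in $X$. Applying Lemma 4.2 to the first coordinates as in Step 2 above, we obtain (4.1). Choose distinct $r_{i,\sigma}\in[0,1]$ close to $hf_i(\sigma)$ and change the second coordinates by (4.2). The images become disjoint, so (i) follows from Theorem 2.4.

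Finally, an acyclic simply connected ANR is contractible. Suppose, then, that $X\setminus\{x\}$ is not simply connected for uncountably many $x$. By separability of the space of loops, there are a loop $\ell$ and $r>0$ for which
$$C=\{x\mid d(x,\ell)\ge r,\ \ell\text{ is not null-homotopic in }X\setminus\{x\}\}$$
is uncountable. This set is closed and lies in every disk bounding $\ell$. Thus it contains a nonempty compact perfect set $C'$.

The functions $x\mapsto\angle_x(p,q)$ are upper semicontinuous [5, II.3.3]. By comparison, they are continuous in $p,q$, uniformly for $x$ away from $p$ and $q$. Apply Baire's theorem with $p,q$ in a countable dense set. We find $x\in C'$ at which the restrictions to $C'$ of all these functions, with $p,q\ne x$, are continuous.

Choose $x_n\in C'\setminus\{x\}$ tending to $x$. The geodesic contraction of $\ell$ to $x$ meets $x_n$, and its contraction to $x_n$ meets $x$. Hence there are points $a_n,b_n$ of $\ell$ with $x_n\in[x,a_n]$ and $x\in[x_n,b_n]$. We may assume that $a_n\to a$ and $b_n\to b$, so that $\angle_x(a,b)=\pi$. For $p\ne x$, comparison for the triangle $p\,x\,x_n$ gives
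$$\angle_x(p,a_n)+\angle_{x_n}(p,b_n)\le\pi+o(1).$$
In the limit, $\angle_x(p,a)+\angle_x(p,b)=\pi$.

Consequently, $\Sigma_x$ is covered by the open balls of radius $\pi$ about the directions of $a$ and $b$. Both are contractible. Since $\Sigma_x$ is acyclic, their intersection is path connected, and van Kampen's theorem shows that $\Sigma_x$ is simply connected. This contradicts $x\in C$. $\square$

**Example 4.7.** Let $L$ be a finite acyclic flag complex with nontrivial fundamental group, with its all-right CAT(1) metric [5]. Let $B$ be the closed unit ball about the vertex $o$ of its Euclidean cone, and put $F=\prod_n[0,2^{-n}]\subset\ell^2$. A warped product of Hadamard spaces with a nonnegative convex Lipschitz warping function is a Hadamard space [1]. Thus
$$X=B\times_{d(o,\cdot)}F$$
is a compact Hadamard space, homeomorphic to $(B\times F)/(\{o\}\times F)$. Away from its vertex, it is locally a product with $Q$. The complement of the vertex is homotopy equivalent to $L$. Hence all local homology groups vanish, and $X\times[0,1]$ is a Hilbert cube. However, $X$ is not, because the complement of a point in $Q$ is contractible.

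When geodesics branch, we do not know whether contractibility of all $\Sigma_x$ implies that $X_\Delta$ itself is a Hilbert cube.

## 5. EQUILIBRIUM PROBLEMS AND EXAMPLES

Theorem 3.3 applies to every nonempty closed convex subset of a $\Delta$-topological space $X$. We may therefore use the theorem of Eilenberg and Montgomery [10]: on a compact metrizable AR, a set-valued selfmapping with closed graph whose values are ARs has a fixed point. This gives an existence theorem for moving constraints of the kind studied by Mosco [24] in linear spaces. No assumption on convex hulls is needed.

We use the conditions of [17] on a bifunction $f:X\times X\to\mathbb R$, required for all $y,z\in X$:

- (E1) $f(y,y)=0$;
- (E2) $f(y,z)+f(z,y)\le0$;
- (E3) $f(y,\cdot)$ is convex and lower semicontinuous;
- (E4) $\limsup_{t\downarrow0}f(tw\oplus(1-t)y,z)\le f(y,z)$ for every $w\in X$.

**Theorem 5.1.** *Let $X$ be a separable complete $\Delta$-topological CAT(1) space with $\operatorname{diam}X<\pi/2$. Let $f$ satisfy (E1)–(E4), and suppose that $y_n\to y$ implies $f(y_n,\cdot)\to f(y,\cdot)$ uniformly. For each $x\in X$, let $C(x)\subset X$ be nonempty, closed and convex. Suppose that, whenever $x_n\rightharpoonup x$,*

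- (C1) *$z_n\in C(x_n)$ and $z_n\rightharpoonup z$ imply $z\in C(x)$;*
- (C2) *each $y\in C(x)$ is the metric limit of points $y_n\in C(x_n)$.*

*Then there exists $z\in C(z)$ such that $f(z,y)\ge0$ for every $y\in C(z)$.*

*Proof.* Consider the closed convex sets
$$F(x)=\{z\in C(x)\mid f(y,z)\le0\text{ for all }y\in C(x)\}.$$
We show that they are nonempty by the separation argument of [12]. Let $y_1,\dots,y_n\in C(x)$ and $\varepsilon>0$. By (E3), the set
$$\{(f(y_k,z)+s_k)_{k=1}^n\mid z\in C(x),\ s_k\ge0\}$$
is convex. If it missed $]-\infty,\varepsilon[^n$, some probability vector $\mu$ would satisfy $\sum_k\mu_kf(y_k,z)\ge\varepsilon$ on $C(x)$. For $z=\bigoplus_i\mu_iy_i$, however, (E2) and (E3) give
$$\sum_k\mu_kf(y_k,z)\le\sum_{k,i}\mu_k\mu_if(y_k,y_i)\le0.$$
Thus the sets $\{z\in C(x)\mid f(y,z)\le\varepsilon\}$, for $y\in C(x)$ and $\varepsilon>0$, have the finite intersection property. By compactness $F(x)\ne\emptyset$, and by Theorem 3.3 it is an AR in the topology of $X_\Delta$.

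Suppose that $x_n\rightharpoonup x$, $z_n\in F(x_n)$ and $z_n\rightharpoonup z$. Then $z\in C(x)$. For $y\in C(x)$ and $y_n$ as in (C2), we have
$$f(y,z_n)\le f(y_n,z_n)+o(1)\le o(1).$$
The sublevel sets of $f(y,\cdot)$ are closed in $X_\Delta$, so $f(y,z)\le0$. Hence $F$ has a closed graph, and there exists $z\in F(z)$.

For $y\in C(z)$, put $y_t=ty\oplus(1-t)z$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y).$$
Dividing by $t$ and using (E4), we obtain $f(z,y)\ge0$. $\square$

We close with two classes of spaces to which Theorem 4.4 applies.

First, let $\mathbb B$ be the open unit ball of a separable complex Hilbert space with its hyperbolic metric [13], given by
$$\cosh^2d(x,y)=\frac{|1-\langle x,y\rangle|^2}{(1-\|x\|^2)(1-\|y\|^2)}.$$
It is a Hadamard space whose geodesics do not branch. If a $d$-bounded net $\{y_\alpha\}$ converges weakly to $x$, then the formula gives
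$$\frac{\cosh d(y_\alpha,z)}{\cosh d(y_\alpha,x)}\to\cosh d(x,z)\ge1.$$
Hence $y_\alpha\rightharpoonup x$. By the test in Section 2, bounded closed geodesically convex subsets of $\mathbb B$ are $\Delta$-topological.

Second, consider the $\ell^2$-product of a sequence of pointed finite-dimensional Hadamard manifolds. Its geodesics do not branch, and its closed balls are compact for coordinatewise convergence. If a bounded net converges coordinatewise to $x$, then (2.2) holds for every $z$ differing from $x$ in finitely many coordinates. By density it holds for all $z$, so the same test applies.

In both cases, every infinite-dimensional bounded closed geodesically convex subset is a Hilbert cube in the topology of $\Delta$-convergence.
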